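# A Short Proof for Robust Optimization with Mixed Budgeted Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dokka, Goerigk and Roy showed that a weighted sum of worst-case costs over a constant number of budgeted uncertainty sets can be minimized in polynomial time whenever the nominal problem can. By a separate argument, they showed that this objective is submodular.

We derive both theorems from an entrywise comparison of two vectors. The proofs use no linear programming, no analysis of breakpoints and no exchange of items. We also show that the number of sets must be restricted even for selection and spanning tree problems, unless P = NP.

## 1 Introduction

Let $\mathcal X\subseteq\{0,1\}^n$ be the feasible set of a nominal problem
$$\min_{x\in\mathcal X}\ cx. \tag{P}$$
In the model of Dokka, Goerigk and Roy [DGR18], the costs are described by uncertainty sets $\mathcal U_1,\dots,\mathcal U_N$ with weights $p_1,\dots,p_N\ge0$, and the task is
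$$\min_{x\in\mathcal X} f(x),\qquad f(x)=\sum_{j\in[N]}p_j\max_{c\in\mathcal U_j}cx. \tag{WRP}$$
We take their main result to be Theorem 2 of that paper: for budgeted sets and constant $N$, (WRP) is polynomially solvable if (P) is. Their Theorem 3 states that, for budgeted sets, $f$ is submodular for every $N$.

In [DGR18], the first result is obtained by the method of Bertsimas and Sim [BS03]. The inner maximum is replaced by its linear relaxation, which is integral, and is then dualized. All dual variables but one are eliminated, and the remaining one is shown to be optimal at a breakpoint. The outcome is the formula
$$\text{sum of the $\Gamma$ largest entries of }a\ =\ \min_t\Big(\Gamma t+\sum_{i\in[n]}[a_i-t]_+\Big). \tag{1}$$
This formula and the associated enumeration are also known from $k$-sum optimization [PA96, OT03, PRT17], and (1) underlies the proxy costs of [CS19]. The shortest earlier route known to us avoids duality and checks (1) by estimating the positive parts.

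For submodularity, [DGR18] compares the worst-case items of four sets. A shorter argument computes marginal gains and uses the diminishing-returns characterization [Liu26, Lemma F.1]. Another uses the Lovász extension of a matroid rank function [PRS23, Observation 2.1].

In this note we work with $\max\{a_i,t\}$ in place of $[a_i-t]_+$. The resulting identity is equivalent to (1), and the algorithm is still that of [BS03, DGR18], so our contribution lies only in the proof. In this form the identity needs no estimate, because one vector visibly dominates another. Moreover, $a_i$ and $t$ now play symmetric roles in each maximum, which makes submodularity an entrywise comparison as well. Compared with a direct check of (1), the saving for the first theorem alone is modest. The further gain is that the second theorem no longer needs tools of its own.

Section 2 contains the proofs, followed by a hardness result for unbounded $N$. Section 3 concludes.

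## 2 Mixed Budgeted Uncertainty Sets

Given lower costs $\underline c^j$ and deviations $d^j=\overline c^j-\underline c^j\ge0$, let
$$\mathcal U_j=\Big\{c:\ c_i=\underline c^j_i+d^j_iz_i,\ \ z\in\{0,1\}^n,\ \ \sum_{i\in[n]}z_i\le\Gamma^j\Big\}.$$
As $z$ is binary, we may assume $\Gamma^j\in\{0,\dots,n\}$. We refer to (WRP) with these sets as (B-WRP).

Write $w_\Gamma(a)$ for the sum of the $\Gamma$ largest entries of $a\in\mathbb R^n$, and $d\circ x$ for the vector $(d_ix_i)_{i\in[n]}$. Then
$$f(x)=\sum_{j\in[N]}p_j\big(\underline c^jx+w_{\Gamma^j}(d^j\circ x)\big).$$
We compare $w_\Gamma(a)$ with
$$h_\Gamma(a,t)=\sum_{i\in[n]}\max\{a_i,t\}-(n-\Gamma)\,t .$$

**Lemma 1.** *We have $w_\Gamma(a)\le h_\Gamma(a,t)$ for all $t\in\mathbb R$, with equality for some $t\in\{a_1,\dots,a_n\}$.*

*Proof.* Renumber so that $a_1\ge\dots\ge a_n$. Entry by entry,
$$(a_1,\dots,a_\Gamma,\ t,\dots,t)\ \le\ \big(\max\{a_1,t\},\dots,\max\{a_n,t\}\big),$$
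and the two vectors coincide for $t=a_\Gamma$ (for $t=a_1$ if $\Gamma=0$). Now sum the entries. ∎

**Theorem 2.** *An optimal solution of (B-WRP) can be found by solving at most $(n+1)^N$ instances of (P). In particular, for constant $N$, a polynomial algorithm for (P) gives one for (B-WRP).*

*Proof.* For $t\in T=\prod_{j\in[N]}\{0,d^j_1,\dots,d^j_n\}$, let
$$g_t(x)=\sum_{j\in[N]}p_j\big(\underline c^jx+h_{\Gamma^j}(d^j\circ x,t_j)\big).$$
Lemma 1, applied to each $j$, gives $f(x)=\min_{t\in T}g_t(x)$ for all binary $x$. It therefore suffices to minimize each $g_t$ over $\mathcal X$ and keep the pair $(x,t)$ of least value. Each $g_t$ is a sum of functions of one binary variable, and hence is affine on $\{0,1\}^n$. So minimizing it is an instance of (P). ∎

Explicitly, item $i$ has cost $\sum_jp_j(\underline c^j_i+\max\{d^j_i,t_j\}-t_j)$ in this instance. These costs are computable in polynomial time. They are nonnegative if the lower costs are, so the theorem also applies when the nominal algorithm requires nonnegative costs, as for shortest paths.

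*Remark.* In [DGR18], (B-WRP) is written as a mixed-integer program. There, each term $w_\Gamma(a)$, with $a=d^j\circ x$, appears as the minimum of $\Gamma\pi+\sum_i\rho_i$ over $\pi,\rho\ge0$ with $\pi+\rho_i\ge a_i$. For given $\pi$, the least feasible choice is $\rho_i=\max\{a_i,\pi\}-\pi$, which has value $h_\Gamma(a,\pi)$. By Lemma 1, the pair $(x,t)$ above therefore solves that program too, with $\pi^j=t_j$.

The program also makes sense for a fractional budget $\Gamma=k-1+\theta$, where $k\in[n]$ and $0<\theta<1$. In this case set $w_\Gamma(a)=a_1+\dots+a_{k-1}+\theta a_k$ for sorted $a$. In Lemma 1, use the left-hand vector $(a_1,\dots,a_{k-1},\,\theta a_k+(1-\theta)t,\,t,\dots,t)$, with equality at $t=a_k$. Nothing else changes.

We now turn to submodularity. Let $\vee$ and $\wedge$ denote the entrywise maximum and minimum, which correspond to union and intersection on $\{0,1\}^n$. The next proof follows Topkis's idea that submodularity survives minimization over a variable [Top78], but does not rely on his theorem.

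**Theorem 3.** *For every $N$ and all $x,y\in\{0,1\}^n$,*
$$f(x\vee y)+f(x\wedge y)\le f(x)+f(y).$$

*Proof.* Given $a,b\in\mathbb R^n$, let $s$ and $t$ attain equality in Lemma 1 for $a$ and $b$, respectively. Of the two numbers $a_i\vee s$ and $b_i\vee t$, the larger equals $(a_i\vee b_i)\vee(s\vee t)$, and the smaller is at least $(a_i\wedge b_i)\vee(s\wedge t)$. Summing over $i$ and using $(s\vee t)+(s\wedge t)=s+t$, we get
$$\begin{aligned}
w_\Gamma(a)+w_\Gamma(b)&=h_\Gamma(a,s)+h_\Gamma(b,t)\\
&\ge h_\Gamma(a\vee b,s\vee t)+h_\Gamma(a\wedge b,s\wedge t)\\
&\ge w_\Gamma(a\vee b)+w_\Gamma(a\wedge b).
\end{aligned}$$
Apply this with $\Gamma=\Gamma^j$, $a=d^j\circ x$ and $b=d^j\circ y$, noting that multiplication by $d^j\ge0$ commutes with $\vee$ and $\wedge$. Adding with weights $p_j$ proves the claim, since the linear terms of $f$ contribute equally to both sides. ∎

From submodularity, Corollary 4 of [DGR18] concludes that (B-WRP) is polynomially solvable on matroids for unbounded $N$, with selection and spanning tree given as examples. We do not reprove this corollary, because it fails for both examples unless P = NP. They contain the minimum union problem [CDK+16] and the minimum labeling spanning tree problem [CL97], respectively. We include the standard reductions for completeness.

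**Theorem 4.** *If $N$ is part of the input, then (B-WRP) is NP-hard for the selection problem and for the spanning tree problem, even if $p_j=\Gamma^j=1$, $\underline c^j=0$ and $d^j\in\{0,1\}^n$ for all $j$.*

*Proof.* We reduce from Clique and Vertex Cover, which are NP-complete [Kar72]. Given a simple graph $G=(V,E)$, we use one uncertainty set for each $v\in V$.

For selection, let $k\ge2$ be the desired clique size, and assume $|E|\ge\binom k2$. The items are the edges, exactly $\binom k2$ of them must be chosen, and $d^v_e=1$ if and only if $v\in e$. Then $f$ counts the vertices met by the chosen edges. Its minimum is at most $k$ if and only if $G$ has a clique of size $k$.

For spanning tree, take a path with one link for each $e=\{u,v\}\in E$, and replace that link by two parallel edges labeled $u$ and $v$. Let $d^v$ be the indicator vector of the edges labeled $v$. A spanning tree picks one endpoint of each $e\in E$, and $f$ counts the distinct vertices picked. Its minimum is the size of a smallest vertex cover of $G$. ∎

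The remaining theorem of [DGR18] is an approximation bound for discrete uncertainty sets. It is independent of the results above, and we have no simplification of it to offer.

## 3 Conclusion

Raising all entries of a vector to at least its $\Gamma$-th largest value keeps the $\Gamma$ largest entries and makes the others equal. This observation gives both the tractability theorem and the submodularity theorem for mixed budgeted uncertainty. Since matroid structure is not enough for tractability when $N$ is unbounded, it is natural to ask which conditions on the deviation vectors $d^1,\dots,d^N$ are.

## References

[BS03] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98:49–71, 2003.

[CDK+16] E. Chlamtáč, M. Dinitz, C. Konrad, G. Kortsarz, and G. Rabanca. The densest $k$-subhypergraph problem. arXiv:1605.04284, 2016.

[CL97] R.-S. Chang and S.-J. Leu. The minimum labeling spanning trees. *Information Processing Letters*, 63:277–282, 1997.

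[CS19] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *STOC*, 2019. arXiv:1811.05022.

[DGR18] T. Dokka, M. Goerigk, and R. Roy. Mixed uncertainty sets for robust combinatorial optimization. arXiv:1812.04895, 2018. All statements cited here refer to the arXiv version.

[Kar72] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[Liu26] Y. Liu. A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints. arXiv:2609.03685, 2026.

[OT03] W. Ogryczak and A. Tamir. Minimizing the sum of the $k$ largest functions in linear time. *Information Processing Letters*, 85:117–122, 2003.

[PA96] A. P. Punnen and Y. P. Aneja. On $k$-sum optimization. *Operations Research Letters*, 18:233–236, 1996.

[PRS23] K. Patton, M. Russo, and S. Singla. Submodular norms with applications to online facility location and stochastic probing. arXiv:2310.04548, 2023.

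[PRT17] J. Puerto, A. M. Rodríguez-Chía, and A. Tamir. Revisiting $k$-sum optimization. *Mathematical Programming*, 165:579–604, 2017.

[Top78] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26:305–321, 1978.
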